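\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\e}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\Ninv}{\mathcal N_{\mathrm{inv}}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof of the Variational Formula\\ for the L\'evy Spin Glass Model with $1<\alpha<2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the L\'evy spin glass with symmetric power-law couplings of index $1<\alpha<2$ at an arbitrary positive temperature. Chen, Kim, and Sen expressed its limiting free energy as the infimum of a cavity functional over spin distributions that obey a system of invariance equations. We give a short, self-contained proof of this formula and of the underlying invariance principle. The error made by discarding the weak couplings is identified as a relative entropy, which controls the functional and the equations at once. The equations themselves follow from a permutation symmetry of a finite random graph. Neither superadditivity nor a known formula for diluted models is used.
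\end{abstract}

\tableofcontents

\section{Introduction}

The L\'evy spin glass of Cizeau-Bouchaud \cite{CB} is a fully connected Ising model whose couplings have a power-law tail of index $\alpha$. Each spin feels a few strong bonds, as in a diluted model, together with a large number of weak ones. For $1<\alpha<2$ the strong bonds have finite mean but infinite variance, and the total absolute weight of the weak bonds at a site diverges with the system size. In the physics literature, Janzen-Engel-M\'ezard \cite{JEM} treated the model by deleting the bonds below a level $\eps$ and then letting $\eps$ tend to zero.

For $1<\alpha<2$, Jagannath-Lopatto \cite{JL} proved that the free energy has a limit in the case of power-law disorder. The limit was identified by Chen-Kim-Sen \cite[Theorems 2.6 and 2.7]{CKS}, whose invariance principle and variational formula are the subject of this paper. Their proof passes through two versions of the Viana-Bray model and obtains convergence from approximate superadditivity. It then invokes Panchenko's invariance principle and free energy formula for diluted models \cite{Pan13}. The cutoff is removed in two appendices, by moment, positivity, and uniform integrability estimates for infinite products. We are not aware of another proof. A recent treatment of the cavity equations \cite{Pan26a} permits infinitely many interactions per site, but under first and second moment conditions that both fail here. The M\'ezard-Parisi formula, now known for a class of diluted models \cite{OAI,Pan26b}, concerns a different variational problem and plays no role below.

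We prove both theorems of \cite{CKS}, for all $1<\alpha<2$ and all $\beta>0$, without using any result of \cite{CKS} or \cite{Pan13}. The outline is the familiar one: a cutoff, a cavity lower bound, and an interpolation upper bound. The simplification comes from three observations.

\begin{enumerate}
\item \emph{The cutoff error is a relative entropy.} The weak couplings have independent symmetric signs. For this reason, their contribution to the cavity functional equals the mean relative entropy between the cavity measures with and without them. Jensen's inequality bounds this quantity, and Pinsker's inequality transfers the bound to the invariance equations (Lemma \ref{entropy}). Together with the short Lemma \ref{continuity}, this takes the place of Appendices A and B of \cite{CKS}.

\item \emph{The invariance equations are a symmetry at fixed $N$.} We keep each term of Panchenko's perturbation as an actual spin. Up to an event of vanishing probability, exchanging such a spin with an ordinary one preserves the law of the graph, and this gives the equations (Proposition \ref{swap}). The earlier arguments first show that volumes $N$ and $N+n$ have the same spin limits \cite[Lemma 3]{Pan13}, \cite[Proposition 4.2]{Pan26a}. That step is not needed here.

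\item \emph{The cavity terms telescope.} We evaluate one half of the functional at volume $N$ and the other half at volume $N+1$. The increment of the free energy can then be read off by matching edge intensities, with no intermediate Gibbs measure (Proposition \ref{lower}).
\end{enumerate}

The other ingredients are borrowed, and we prove them in the form that we need. The perturbation, the absorption of extra terms into a large Poisson count, and the use of invariance to make the upper bound additive are due to Panchenko \cite{Pan13}. The cavity scheme is that of Aizenman-Sims-Starr \cite{ASS}, and the interpolation is that of Franz-Leone \cite{FL} and Panchenko-Talagrand \cite{PT}. The concentration argument comes from \cite{JL}, and the edge-by-edge comparison from Starr-Vermesi \cite{SV}. The remaining results of \cite{CKS}, on high temperature, on quantitative superadditivity, and on $\alpha\le1$, are not considered here.

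\section{Main Results}

Fix $1<\alpha<2$ and $\beta>0$. Let $X$ be symmetric with $\p(|X|>x)=L(x)x^{-\alpha}$, where $L$ is slowly varying at infinity. Put $a_N=\inf\{x>0:N\p(|X|>x)\le1\}$ and let $(J_{ij})_{i<j}$ be i.i.d.\ copies of $J=X/a_N$. The partition function of the L\'evy model is
\[
Z_N=\sum_{\rho\in\{-1,1\}^N}\exp\Bigl(\beta\sum_{1\le i<j\le N}J_{ij}\rho_i\rho_j\Bigr).
\]
Define
\[
\mu(dx)=\frac{\alpha\,dx}{2|x|^{1+\alpha}}\quad\mbox{and}\quad
\Delta_\eps=\int_{|x|<\eps}\ln\cosh(\beta x)\,\mu(dx).
\]
Since $\alpha<2$, $\Delta_\eps$ is finite and tends to zero as $\eps\downarrow0$. In the Pareto case, $a_N=N^{1/\alpha}$ and the law of $J$ is the restriction of $\mu/N$ to $\{|x|\ge N^{-1/\alpha}\}$. Throughout, $\pi(\theta)$ denotes a Poisson variable of mean $\theta$, and newly introduced random variables are independent of everything else.

\subsection{Spin Distributions and the Diluted Model}

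Let $\cS$ be the set of measurable functions $\sigma:[0,1]^4\to\{-1,1\}$. With $w,u_l,v_i,x_{i,l}$ i.i.d.\ uniform on $[0,1]$, each $\sigma$ generates an array $s_i^l=\sigma(w,u_l,v_i,x_{i,l})$, $i,l\ge1$. We write $\sigma_j\to\sigma$ when the finite-dimensional distributions of the arrays converge. The Aldous-Hoover theorem \cite{Ald,Hoo} says that a $\pm1$-valued array whose law is invariant under finite permutations of the rows and of the columns has the law of such an array. It follows that every sequence in $\cS$ has a convergent subsequence.

For $\eps>0$, put $\gamma=\eps^{-\alpha}$, and let $g$ have the law $\mu/\gamma$ restricted to $\{|x|\ge\eps\}$. Then $\e|g|<\infty$, because $\alpha>1$. The Poissonian Viana-Bray (PVB) model has the Hamiltonian
\begin{equation}\label{pvb}
-H_{N,\eps}(\rho)=\beta\sum_{k\le\pi(\gamma N/2)}g_k\rho_{I_k}\rho_{I_k'},
\end{equation}
where the $g$'s are copies of $g$ and the $I$'s are uniform on $\{1,\ldots,N\}$. We call its terms \emph{edges} and denote its partition function by $Z_{N,\eps}$. Fix positive numbers $c_N$ with $c_N\to\infty$, $c_N/N\to0$, and $c_{N+1}-c_N\to0$. The \emph{perturbed} model is obtained by adding to \eqref{pvb} the term
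\begin{equation}\label{pert}
\sum_{l\le\pi(c_N)}\ln2\cosh\Bigl(\beta\sum_{k\le\pi_l(\gamma)}g_{l,k}\rho_{I_{l,k}}\Bigr).
\end{equation}
Let $(\rho^l)_{l\ge1}$ be i.i.d.\ samples from its Gibbs measure, and consider the disorder-averaged law of the array $(\rho_i^l)$. The set $\cM_\eps$ consists of all $\sigma\in\cS$ that represent a subsequential limit of these laws as $N\to\infty$. The set $\cN$ consists of all limits of sequences $\sigma_j\in\cM_{\eps_j}$ with $\eps_j\downarrow0$.

\begin{remark}
In \cite[(2.8) and (7.1)]{CKS}, the PVB model is displayed with $\pi(\gamma N)$ edges, and the perturbation without the factor $\beta$. We read both as misprints. The truncated L\'evy model and the cavity fields of \cite{CKS} have mean degree $\gamma$ and inverse temperature $\beta$, which requires \eqref{pvb} and \eqref{pert}. Loops are also excluded there. This shifts the mean number of proper edges by $\gamma/2$, and so has no effect on $\cM_\eps$ by \eqref{shift} below.
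\end{remark}

\subsection{Invariance Principle and Variational Formula}

Fix $\sigma\in\cS$, an integer $n\ge0$, and $\lambda\ge0$. Let $s_i$, $s_{i,k}$, $\hat s_{i,k}$ be spins of the form $\sigma(w,u,v,x)$. All of them share the same uniform pair $(w,u)$, and each has its own independent uniform pair $(v,x)$. Let $\delta_1,\delta_2,\ldots$ be independent uniform signs. We write $\e'$ for the expectation in $u$, the $x$'s, and the $\delta$'s. Let $(\xi_{i,k})_{k\ge1}$, for $i\le n$, be Poisson point processes with intensity $\mu$, and let $(\xi_k')_{k\ge1}$ be one with intensity $\lambda\mu/2$, each listed by decreasing modulus. For $\eps>0$, set
\begin{equation}\label{h}
h_\eps=h_\eps^{n,\lambda}=\beta\sum_{i\le n}\sum_{k:|\xi_{i,k}|\ge\eps}\xi_{i,k}s_{i,k}\delta_i+\beta\sum_{k:|\xi_k'|\ge\eps}\xi_k'\hat s_{1,k}\hat s_{2,k}.
\end{equation}
The Poisson points have independent symmetric signs and square-summable moduli, so $h_0=\lim_{\eps\downarrow0}h_\eps$ exists almost surely. For $\eps\ge0$, define
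\[
\la f\ra_\eps=\frac{\e'fe^{h_\eps}}{\e'e^{h_\eps}},\qquad
\Psi_\eps(n,\lambda)=\Psi_\eps(n,\lambda;\sigma)=\e\ln\e'e^{h_\eps},
\]
and
\[
Q_\eps(\sigma)=\ln2+\Psi_\eps(1,0;\sigma)-\Psi_\eps(0,1;\sigma).
\]
Lemma \ref{entropy} shows that these are well defined. The functional of \cite{CKS} is $Q=Q_0$, that is,
\[
Q(\sigma)=\ln2+\e\ln\e'\cosh\Bigl(\beta\sum_{k\ge1}\xi_{1,k}s_{1,k}\Bigr)-\e\ln\e'\exp\Bigl(\beta\sum_{k\ge1}\xi_k'\hat s_{1,k}\hat s_{2,k}\Bigr),
\]
where $(\xi_k')$ has intensity $\mu/2$.

Next, let $\tau_i=\delta_i$ for $i\le n$ and $\tau_i=s_i$ for $i>n$. For $m\ge n$, $q\ge1$, and $C_1,\ldots,C_q\subseteq\{1,\ldots,m\}$, put
\[
W_\eps(\sigma)=\e\prod_{l\le q}\Bigl\la\prod_{i\in C_l}\tau_i\Bigr\ra_\eps .
\]
Let $\Ninv$ be the set of all $\sigma\in\cS$ that satisfy
\begin{equation}\label{inv}
\e\prod_{l\le q}\prod_{i\in C_l}s_i^l=\e\prod_{l\le q}\e'\prod_{i\in C_l}s_i=W_0(\sigma)
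\end{equation}
for all $\lambda\ge0$, $m\ge n\ge1$, $q\ge1$, and $C_1,\ldots,C_q$. The first equality always holds, by Fubini's theorem. These are the equations of \cite{CKS}. Indeed, if we write $e^{yb}=\cosh(y)(1+b\tanh y)$ for $b=\pm1$ in each term of \eqref{h}, the hyperbolic cosines cancel, and $\la\prod_{i\in C_l}\tau_i\ra_0$ becomes their ratio $U_{l,\lambda}(\sigma)/V_\lambda(\sigma)$.

\begin{theorem}[Invariance principle]\label{thm1}
For $1<\alpha<2$ and $\beta>0$, we have $\cN\subseteq\Ninv$.
\end{theorem}

\begin{theorem}[Variational formula]\label{thm2}
Let $1<\alpha<2$, $\beta>0$, and $1\le p<\alpha$, and let $X$ be symmetric with a regularly varying tail as above. Then, in $L^p$,
\[
\lim_{N\to\infty}\frac1N\ln Z_N=\inf_{\sigma\in\cN}Q(\sigma)=\inf_{\sigma\in\Ninv}Q(\sigma),
\]
and both infima are attained.
\end{theorem}

Theorem \ref{thm1} is Theorem 2.6 of \cite{CKS}. Theorem \ref{thm2} contains their Theorem 2.7, which is stated for Pareto disorder, and its extension to general tails in their Remark 2.9.

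\subsection{Structure of the Paper}

Section \ref{sec:red} reduces the L\'evy free energy to that of the PVB model. This is the only place where the law of $X$ enters. We treat Pareto disorder there and give the adjustment for general tails in Appendix \ref{app}. Section \ref{sec:fun} contains the entropy bound and the properties of the functionals. Theorem \ref{thm1} is proved in Section \ref{sec:inv}, and Theorem \ref{thm2} in Section \ref{sec:var}.

\section{Establishing the Reduction to the Diluted Model}\label{sec:red}

\subsection{Concentration of the Free Energy}

\begin{lemma}\label{conc}
For $1\le p<\alpha$, we have $N^{-1}(\ln Z_N-\e\ln Z_N)\to0$ in $L^p$.
\end{lemma}

\begin{proof}
It is enough to consider $2\alpha/(1+\alpha)<p<\alpha$. Reveal the couplings one at a time. Since $\ln Z_N$ is $\beta$-Lipschitz in each of them, the martingale differences satisfy $|d_{ij}|\le\beta(|J_{ij}|+\e|J|)$. Burkholder's inequality and $1<p<2$ give
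\[
\e|\ln Z_N-\e\ln Z_N|^p\le C_p\,\e\Bigl(\sum_{i<j}d_{ij}^2\Bigr)^{p/2}\le C_p\sum_{i<j}\e|d_{ij}|^p=O(N^2a_N^{-p}).
\]
This is $o(N^p)$, because $2-p/\alpha<p$.
\end{proof}

\subsection{Comparison of the Free Energies}

Let $\la\cdot\ra$ be any probability average, and let $s$ be a $\pm1$-valued observable with $\la s\ra=b$. The mean of the two numbers $\ln\la e^{\pm\beta ys}\ra=\ln(\cosh\beta y\pm b\sinh\beta y)$ is
\begin{equation}\label{psi}
\psi_b(y):=\frac12\ln\bigl(1+(1-b^2)\sinh^2\beta y\bigr)=\ln\cosh\beta y-\sum_{r\ge1}\frac{b^{2r}\tanh^{2r}\beta y}{2r}.
\end{equation}
Thus, attaching an independent symmetric coupling $Y$ to $s$ increases the expected logarithm of the partition function by $\e\psi_{\la s\ra}(Y)$. Note that $0\le\psi_b(y)\le\ln\cosh\beta y\le\beta|y|$.

\begin{proposition}\label{compare}
For every $\eps>0$, we have $\limsup_{N\to\infty}N^{-1}|\e\ln Z_N-\e\ln Z_{N,\eps}|\le\Delta_\eps/2$.
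\end{proposition}

\begin{proof}
The loops in \eqref{pvb} add a constant of mean zero and can be ignored. By Poisson splitting, the pairs $i<j$ then carry i.i.d.\ couplings distributed as $J^\eps=\sum_{k\le K}g_k$, where $K=\pi(\gamma/N)$. Replacing $J$ by $J^\eps$ on one pair at a time, we obtain
\[
|\e\ln Z_N-\e\ln Z_{N,\eps}|\le\binom N2\sup_{|b|\le1}|\e\psi_b(J)-\e\psi_b(J^\eps)|.
\]
Uniformly in $b$,
\begin{equation}\label{tail}
N\e\psi_b(J)=\int\psi_b\,d\mu+o(1),
\end{equation}
since for Pareto disorder the error is at most $\Delta_{N^{-1/\alpha}}$. Also, the event $K\ge2$ contributes at most $\beta\,\e|g|\,\e[K;K\ge2]=O(N^{-2})$ to $\e\psi_b(J^\eps)$. Hence, again uniformly in $b$,
\[
N\e\psi_b(J^\eps)=\int_{|x|\ge\eps}\psi_b\,d\mu+O(N^{-1}).
\]
The two integrals differ by at most $\Delta_\eps$.
\end{proof}

\section{Establishing the Properties of the Functionals}\label{sec:fun}

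\subsection{The Entropy Bound}

\begin{lemma}\label{entropy}
For all $\sigma\in\cS$, $n\ge0$, $\lambda\ge0$, and $\eps>0$, the variables $\ln\e'e^{h_\eps}$ and $\ln\e'e^{h_0}$ are integrable, and
\[
0\le\Psi_0(n,\lambda)-\Psi_\eps(n,\lambda)\le\Bigl(n+\frac\lambda2\Bigr)\Delta_\eps,\qquad
|W_0(\sigma)-W_\eps(\sigma)|\le q\sqrt{(2n+\lambda)\Delta_\eps}.
\]
\end{lemma}

\begin{proof}
Let $\xi$ range over the points of all $n+1$ processes, whose total intensity is $(n+\lambda/2)\mu$. The bound $|h_\eps|\le\beta\sum_{|\xi|\ge\eps}|\xi|$ shows that $\ln\e'e^{h_\eps}$ is integrable.

Put $y=h_0-h_\eps$, and let $\e_\pm$ be the expectation in the signs of the points with $|\xi|<\eps$. The measure $\la\cdot\ra_\eps$ does not depend on these signs. For any fixed values of the spins,
\[
\e_\pm y=0,\qquad\e_\pm y^2=\beta^2\sum_{|\xi|<\eps}\xi^2,\qquad\ln\e_\pm e^y\le\sum_{|\xi|<\eps}\ln\cosh\beta\xi,
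\]
the last by Fatou's lemma. Both sums have finite mean. It follows that $\la y\ra_\eps$ is integrable with mean zero, and that $0<\la e^y\ra_\eps<\infty$ almost surely.

The measure $\la\cdot\ra_0$ has density $e^y/\la e^y\ra_\eps$ with respect to $\la\cdot\ra_\eps$. Therefore the relative entropy of $\la\cdot\ra_\eps$ with respect to $\la\cdot\ra_0$ is
\[
D=\ln\la e^y\ra_\eps-\la y\ra_\eps\ge0.
\]
By Jensen's inequality,
\[
\Psi_0(n,\lambda)-\Psi_\eps(n,\lambda)=\e\ln\la e^y\ra_\eps=\e D\le\e\ln\la\e_\pm e^y\ra_\eps\le\Bigl(n+\frac\lambda2\Bigr)\Delta_\eps.
\]
This proves the first estimate, and also the integrability of $\ln\e'e^{h_0}=\ln\e'e^{h_\eps}+D+\la y\ra_\eps$. Finally, Pinsker's inequality states that $|\la f\ra_0-\la f\ra_\eps|\le\sqrt{2D}$ whenever $|f|\le1$. Applying it to each of the $q$ factors gives $|W_0-W_\eps|\le q\,\e\sqrt{2D}\le q\sqrt{2\e D}$.
\end{proof}

\subsection{Continuity and Additivity}

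Let $G_\sigma$ be the law of $(s_i)_{i\ge1}$ under $\e'$, which is a random probability measure on $\{-1,1\}^{\mathbb N}$. Its marginal on finitely many coordinates is a random point of a finite-dimensional simplex, with coordinates $\e'\prod_{i\in C}s_i$. The mixed moments of these coordinates are the left-hand sides of \eqref{inv}. These moments therefore determine the distribution of $G_\sigma$, and $\sigma_j\to\sigma$ implies that all finite marginals converge in distribution. After relabeling the spins in \eqref{h} as a single sequence, we see that $\Psi_\eps$ and $W_\eps$ depend on $\sigma$ only through the distribution of $G_\sigma$.

\begin{lemma}\label{continuity}
Let $F_\eps(\sigma)$ be any of $\Psi_\eps(n,\lambda;\sigma)$, $Q_\eps(\sigma)$, and $W_\eps(\sigma)$. Suppose that $\sigma_j\to\sigma$. Then $F_\eps(\sigma_j)\to F_\eps(\sigma)$ for each $\eps>0$, and $F_{\eps_j}(\sigma_j)\to F_0(\sigma)$ whenever $\eps_j\downarrow0$.
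\end{lemma}

\begin{proof}
Condition on the finitely many points with $|\xi|\ge\eps$. Then $\ln\e'e^{h_\eps}$ and $\prod_l\la\prod_{i\in C_l}\tau_i\ra_\eps$ are continuous functions of a finite marginal of $G_\sigma$. They are bounded by $\beta\sum_{|\xi|\ge\eps}|\xi|$ and by $1$, respectively, so dominated convergence gives the first claim. The second follows because $F_\eps\to F_0$ uniformly on $\cS$, by Lemma \ref{entropy}.
\end{proof}

\begin{lemma}\label{additive}
If $\sigma\in\Ninv$, then $\Psi_0(N,0)=N\Psi_0(1,0)$ and $\Psi_0(0,N)=N\Psi_0(0,1)$ for all $N\ge1$.
\end{lemma}

\begin{proof}
Let $n\ge1$ and $n',\lambda,\lambda'\ge0$. By superposition of Poisson processes, we can realize $h_0^{n+n',\lambda+\lambda'}$ as $h_0^{n,\lambda}+h'$. Here $h'$ is a copy of $h_0^{n',\lambda'}$ built from new Poisson points, the signs $(\delta_i)_{i>n}$, and the spins $(s_i)_{i>n}$, none of which occur in $h_0^{n,\lambda}$. Let $\la\cdot\ra_0$ be associated with $h_0^{n,\lambda}$. By \eqref{inv} with $C_l\subseteq\{n+1,\ldots,m\}$, the law of $(s_i)_{i>n}$ under $\la\cdot\ra_0$ is a random measure with the same distribution as $G_\sigma$. Hence
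\[
\Psi_0(n+n',\lambda+\lambda')-\Psi_0(n,\lambda)=\e\ln\la e^{h'}\ra_0=\Psi_0(n',\lambda').
\]
The first claim follows by induction. For the second, the same identity shows that $\Psi_0(1,N)-\Psi_0(1,0)$ equals both $\Psi_0(0,N)$ and $N\Psi_0(0,1)$.
\end{proof}

\section{Establishing the Invariance Principle}\label{sec:inv}

\subsection{The Perturbation as a Family of Spins}

Fix $\eps>0$. Since $2\cosh y=\sum_{\delta=\pm1}e^{\delta y}$, each term of \eqref{pert} results from summing out one extra spin, joined by $\pi(\gamma)$ edges to uniformly chosen sites. We keep these spins and call them \emph{ghosts}. The perturbed model then consists of $N$ sites, $\pi(\gamma N/2)$ i.i.d.\ edges between sites, and $\pi(c_N)$ i.i.d.\ ghosts. Given the number of ghosts, Poisson splitting yields the following description, up to loops:
\begin{equation}\label{graph}
\begin{gathered}
\mbox{each site--site pair and each site--ghost pair independently carries $\pi(\gamma/N)$ edges,}\\
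\mbox{with i.i.d.\ weights distributed as $g$, and ghost--ghost pairs carry none.}
\end{gathered}
\end{equation}

This finite system is itself an element of $\cS$. Encode its disorder by $w$ and a sample from its Gibbs measure by $\rho=\rho(w,u)$, and put
\[
\sigma_N(w,u,v,x)=\rho_{\lceil Nv\rceil}(w,u).
\]
The array of $\sigma_N$ lists the replicas at i.i.d.\ uniform sites. Any $m$ of these sites are distinct with probability at least $1-m^2/N$. By symmetry among sites, $\cM_\eps$ is thus the set of subsequential limits of $(\sigma_N)$. Moreover, for $\sigma=\sigma_N$, the sum $h_\eps^{n,\lambda}$ is exactly the contribution of $n$ new ghosts $\delta_1,\ldots,\delta_n$ and of $\pi(\lambda\gamma/2)$ new edges between sites. So $\la\cdot\ra_\eps$ is the Gibbs average of the system enlarged in this way.

We need one fact about Poisson laws. By unimodality, the total variation distance between $\pi(\theta)+1$ and $\pi(\theta)$ is $\max_j\p(\pi(\theta)=j)$. Consequently, for an independent nonnegative integer variable $\kappa$ with a fixed finite mean,
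\begin{equation}\label{shift}
d_{\mathrm{TV}}\bigl(\pi(\theta)+\kappa,\pi(\theta)\bigr)\le\e\kappa\cdot\max_j\p(\pi(\theta)=j)\to0\quad\mbox{as }\theta\to\infty.
\end{equation}

\begin{proposition}\label{swap}
Let $\eps>0$ and $\sigma\in\cM_\eps$. For every choice of the parameters in \eqref{inv}, we have $W_\eps(\sigma)=\e\prod_{l\le q}\prod_{i\in C_l}s_i^l$.
\end{proposition}

\begin{proof}
By the preceding discussion and symmetry among sites,
\[
W_\eps(\sigma_N)=\e\prod_{l\le q}\Bigl\la\prod_{i\in C_l}\tau_i\Bigr\ra+o(1),\qquad\tau=(\delta_1,\ldots,\delta_n,\rho_{n+1},\ldots,\rho_m),
\]
where $\la\cdot\ra$ is the Gibbs average of the enlarged system. The product is bounded by $1$, and we modify its expectation three times, each at a cost of $o(1)$.

First, delete the new edges between sites. This is allowed by \eqref{shift} with $\theta=\gamma N/2$.

Second, replace $\delta_i$ by $\rho_i$ in $\tau$ for all $i\le n$. To justify this, put $\pi(\gamma/N)$ independent edges on each pair of ghosts of which at least one is new. The probability that any edge is created is at most $\gamma(n^2+nc_N)/N\to0$. In the completed graph, by \eqref{graph}, the couplings are i.i.d.\ over all pairs except the pairs of old ghosts. Its law is therefore invariant under exchanging the $i$-th new ghost with the $i$-th site for all $i\le n$. We make this exchange and then remove the edges just created.

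Third, delete the new ghosts. The observable now involves only sites, so this is allowed by \eqref{shift} with $\theta=c_N$.

What remains is the original perturbed model. Hence $W_\eps(\sigma_N)=\e\la\prod_{l\le q}\prod_{i\in C_l}\rho_i^l\ra+o(1)$, with the replicas sampled from that model. Pass to a subsequence along which $\sigma_N\to\sigma$, and use Lemma \ref{continuity}.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

Let $\sigma_j\in\cM_{\eps_j}$, with $\sigma_j\to\sigma$ and $\eps_j\downarrow0$. Apply Proposition \ref{swap} to $\sigma_j$. The spin moment converges to that of $\sigma$ by definition, and $W_{\eps_j}(\sigma_j)\to W_0(\sigma)$ by Lemma \ref{continuity}. This gives \eqref{inv}.\qed

\section{Establishing the Variational Formula}\label{sec:var}

\subsection{The Lower Bound}

\begin{proposition}\label{lower}
For every $\eps>0$, there is $\sigma\in\cM_\eps$ with $Q_\eps(\sigma)\le\liminf_{N\to\infty}N^{-1}\e\ln Z_{N,\eps}$.
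\end{proposition}

\begin{proof}
Let $\Phi_N$ be the expected logarithm of the perturbed partition function. Adding an edge changes such a quantity by at most $\beta\e|g|$, and adding a ghost changes it by at most $\ln2+\beta\gamma\e|g|$. In particular, $\Phi_N=\e\ln Z_{N,\eps}+O(c_N)$.

Consider two systems. System A is the perturbed model on $N$ sites with one new ghost, which we rename site $N+1$. System B is the perturbed model on $N+1$ sites with $\pi(\gamma/2)$ new edges. Their expected log partition functions are, respectively,
\[
\Phi_N+\ln2+\Psi_\eps(1,0;\sigma_N)\quad\mbox{and}\quad\Phi_{N+1}+\Psi_\eps(0,1;\sigma_{N+1}).
\]
At a cost of $O(|c_{N+1}-c_N|)$, we may give both systems the same number $\pi(c_N)$ of ghosts. Loops contribute mean zero. Every other pair carries an independent Poisson number of edges, whose mean is $\gamma$ times the following.
\[
\begin{array}{l|cc}
\mbox{pair}&\mbox{A}&\mbox{B}\\ \hline
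\mbox{two of the $N+1$ sites}&1/N&(N+2)/(N+1)^2\\
\mbox{a ghost and a site $i\le N$}&1/N&1/(N+1)\\
\mbox{a ghost and site $N+1$}&0&1/(N+1)
\end{array}
\]
The entries in the first row differ by $1/(N(N+1)^2)$. So we can couple A and B in such a way that the expected number of edges present in only one of them is $\gamma(1/2+2c_N)/(N+1)\to0$. It follows that
\[
\Phi_{N+1}-\Phi_N=\ln2+\Psi_\eps(1,0;\sigma_N)-\Psi_\eps(0,1;\sigma_{N+1})+o(1).
\]
The $\Psi_\eps$ terms are bounded in $N$. Summing over $N$ and shifting the index of the last term, we get
\[
\frac{\Phi_M}{M}=\frac1M\sum_{N\le M}Q_\eps(\sigma_N)+o(1).
\]
Therefore $\liminf_NQ_\eps(\sigma_N)\le\liminf_NN^{-1}\e\ln Z_{N,\eps}$. Choose a subsequence that attains the left-hand side and along which $\sigma_N$ converges, and apply Lemma \ref{continuity}.
\end{proof}

\subsection{The Upper Bound}

\begin{proposition}\label{upper}
For all $\sigma\in\cS$, $\eps>0$, and $N\ge1$,
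\[
\e\ln Z_{N,\eps}\le N\ln2+\Psi_\eps(N,0;\sigma)-\Psi_\eps(0,N;\sigma).
\]
\end{proposition}

\begin{proof}
For $0\le t\le1$, let $\varphi(t)=\e\ln\sum_\rho\e'e^{\beta S_t}$, where
\[
S_t=\sum_{k\le\pi(t\gamma N/2)}g_k\rho_{I_k}\rho_{I_k'}+\sum_{k\le\pi((1-t)\gamma N)}g_k'\rho_{I_k''}s_{1,k}+\sum_{k\le\pi'(t\gamma N/2)}g_k''\hat s_{1,k}\hat s_{2,k}.
\]
Then $\varphi(1)=\e\ln Z_{N,\eps}+\Psi_\eps(0,N)$. By Poisson splitting, $\varphi(0)=N\ln2+\Psi_\eps(N,0)$. It remains to show that $\varphi'\le0$.

Let $\la\cdot\ra$ be the Gibbs average of $\beta S_t$, taken over $\rho$ and the variables of $\e'$. For $f$ with bounded increments, $\frac{d}{d\theta}\e f(\pi(\theta))=\e[f(\pi(\theta)+1)-f(\pi(\theta))]$. Together with \eqref{psi}, this gives
\[
\varphi'(t)=-\frac{\gamma N}2\sum_{r\ge1}\frac{\e\tanh^{2r}\beta g}{2r}\,
\e\Bigl[\la\rho_I\rho_{I'}\ra^{2r}-2\la\rho_Is_1\ra^{2r}+\la s_1s_2\ra^{2r}\Bigr].
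\]
Here $I,I'$ are new uniform sites, and the spins $s_1,s_2$ do not occur in $S_t$. The $\ln\cosh$ terms have canceled, and the series converges absolutely because its coefficients sum to $\e\ln\cosh\beta g$.

Write each $2r$-th power as an average over replicas $(\rho^l,u_l)_{l\le2r}$, and integrate over $I,I'$ and the variables $(v,x)$ of $s_1,s_2$. The last expectation becomes $\e\la(R-\widetilde R)^2\ra\ge0$, where
\[
R=\frac1N\sum_{i\le N}\prod_{l\le2r}\rho_i^l\quad\mbox{and}\quad\widetilde R=\int_0^1\prod_{l\le2r}\Bigl(\int_0^1\sigma(w,u_l,v,x)\,dx\Bigr)dv.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

Put $f_N=N^{-1}\e\ln Z_N$. If $\sigma\in\Ninv$, then Proposition \ref{upper} and Lemmas \ref{entropy} and \ref{additive} give
\[
\e\ln Z_{N,\eps}\le N\ln2+\Psi_0(N,0)-\Psi_0(0,N)+\frac{N\Delta_\eps}2=NQ(\sigma)+\frac{N\Delta_\eps}2.
\]
Using Proposition \ref{compare} and letting $\eps\downarrow0$, we obtain $\limsup_Nf_N\le Q(\sigma)$.

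In the other direction, Propositions \ref{compare} and \ref{lower} provide, for each $\eps>0$, some $\sigma^\eps\in\cM_\eps$ with $Q_\eps(\sigma^\eps)\le\liminf_Nf_N+\Delta_\eps/2$. Along some sequence $\eps_j\downarrow0$, the $\sigma^{\eps_j}$ converge to an element $\sigma_*$ of $\cN$. By Lemma \ref{continuity}, $Q(\sigma_*)\le\liminf_Nf_N$. Since $\cN\subseteq\Ninv$ by Theorem \ref{thm1},
\[
Q(\sigma_*)\le\liminf_{N\to\infty}f_N\le\limsup_{N\to\infty}f_N\le\inf_{\Ninv}Q\le\inf_{\cN}Q\le Q(\sigma_*).
\]
All of these are therefore equalities, and Lemma \ref{conc} gives the convergence in $L^p$.\qed

\appendix

\section{Proofs for General Power-Law Distributions}\label{app}

The Pareto assumption was used only in Lemma \ref{conc} and in \eqref{tail}. Let $T(x)=\p(|X|>x)$. We use the following standard facts on regular variation \cite[Section 1.5]{BGT}. We have $a_N=N^{1/\alpha+o(1)}$, $\e|X|^p<\infty$ for $p<\alpha$, and $NT(a_Nx)\to x^{-\alpha}$ for each $x>0$. Also, by Potter's bounds, for each $\eta>0$ there is $x_0$ such that
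\begin{equation}\label{potter}
NT(a_Nx)\le2\max\bigl(x^{-\alpha-\eta},x^{-\alpha+\eta}\bigr)\quad\mbox{whenever }\min(a_N,a_Nx)\ge x_0.
\end{equation}

The first two facts are all that the proof of Lemma \ref{conc} requires. For \eqref{tail}, differentiating \eqref{psi} shows that $0\le\psi_b'(x)\le\beta\tanh\beta x$ for $x\ge0$. Since $\psi_b$ is even and $\psi_b(0)=0$,
\[
\sup_{|b|\le1}\Bigl|N\e\psi_b(J)-\int\psi_b\,d\mu\Bigr|\le\beta\int_0^\infty\tanh(\beta x)\,\bigl|NT(a_Nx)-x^{-\alpha}\bigr|\,dx.
\]
Take $\eta<\min(\alpha-1,2-\alpha)$. The integral over $x\ge x_0/a_N$ tends to zero by \eqref{potter} and dominated convergence. The remaining part is $O(Na_N^{-2}+a_N^{\alpha-2})$, which also tends to zero because $\alpha<2$. This proves \eqref{tail} in general.

\end{document}
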